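# Linked sector families and M-stationarity in nonsmooth multiobjective semi-infinite programming with switching constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known M-stationarity theorems for nonsmooth multiobjective semi-infinite programs with switching constraints use an Abadie condition on a whole branch of the feasible set. We split the branches into sign sectors and introduce a finite linear condition, called linking, on two families $\Gamma,\Delta$ of sectors. If $\Gamma$ and $\Delta$ are linked, the Abadie condition holds on $\Gamma$ and the multiplier cone is closed, then every local weak efficient solution has an M-multiplier with sign pattern in $\Delta$. The data are assumed to have compact convexificators with uniform remainders, for instance Clarke subdifferentials, and the equality and switching functions are assumed continuous. Conversely, for every pair that is not linked we construct a Lipschitz counterexample with polyhedral convexificators. The theorem applies to problems in which the Abadie and Guignard conditions fail on every branch. It can also discard points that are KKT points of every branch.

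**Keywords.** Abadie constraint qualification; Convexificators; M-stationarity; Multiobjective semi-infinite programming; Switching constraints.

**2020 Mathematics Subject Classification.** 90C29, 90C34, 90C46.

## 1. INTRODUCTION

This paper concerns the multiobjective semi-infinite program with switching constraints

$$
\begin{cases}
\min & f(x)=(f_1(x),\dots,f_m(x)),\\
\text{s.t.} & g_t(x)\le 0,\quad t\in T,\\
& h_k(x)=0,\quad k\in K,\\
& G_i(x)H_i(x)=0,\quad i\in I.
\end{cases}\tag{1.1}
$$

All functions are real-valued on $\mathbb R^n$. The sets $K$, $I$ and $J=\{1,\dots,m\}$ are finite, while $T$ is arbitrary. We write $\Pi$ for the feasible set. If $G_i$ and $H_i$ both vanish at the reference point for $b$ indices $i$, then choosing one vanishing factor for each of them produces $2^b$ surrogate problems, called branches.

For smooth scalar problems, Mehlitz [1] introduced weak, Mordukhovich (M-) and strong stationarity, together with tailored constraint qualifications. Li and Guo [2] found the weakest qualification for M-stationarity in that setting. Liang and Ye [3] studied sharper conditions coming from disjunctive programming [4, 5]. For Lipschitz objectives, M-stationarity follows from metric subregularity or from AM-regularity [6, 7]. Nonsmooth switching functions are treated in [8], and under Guignard-type conditions in [9].

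The closest result is due to Jennane, Kalmoun and Lafhim [10, Theorem 3.1]. For locally Lipschitz data, it asserts that a weak efficient solution of (1.1) is M-stationary if an Abadie condition holds on one branch and an associated cone is closed. A version with tangential subdifferentials is given in [11], and the extension to convexificators is proposed in [10] as a problem.

Here we ask which parts of the branches must satisfy the Abadie condition. Each branch consists of $2^b$ sectors, according to the signs of its free factors, and M-multipliers fall into sectors in the same way. We define when two families $\Gamma,\Delta$ of sectors are *linked*. Under the convexificator and continuity assumption (A) of Section 2, and for a closed multiplier cone, we prove that the implication

$$\text{Abadie condition on }\Gamma\ \Longrightarrow\ \text{existence of an M-multiplier in }\Delta$$

holds at the local weak efficient solutions of all problems, for all choices of convexificators, **if and only if** $\Gamma$ and $\Delta$ are linked. The setting of [10] corresponds to one branch and its complementary branch. Other linked pairs give two improvements.

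- The hypothesis becomes weaker. It can suffice to impose the Abadie condition on at most a fraction $(3/4)^{\lfloor b/2\rfloor}$ of the sectors of each branch. The theorem covers a polynomial example in which the Abadie and Guignard conditions fail on every branch, and metric subregularity and AM-regularity fail as well.
- The conclusion becomes stronger. The sign conditions we obtain can reject a point that satisfies the KKT conditions of every branch.

Each equality or switching function receives a single multiplier and need not be Lipschitz. For nonsmooth functions of this kind, the statement of [10] needs a correction, which is explained in Remark 3.1.

Some ingredients have predecessors. Fixed point proofs of multiplier rules with continuous equality constraints go back to Halkin [12], and Ioffe [13] obtained a rule with Michel–Penot subdifferentials for Lipschitz equalities. Combining information from several branches is the idea behind Q-stationarity [5] and Harder's proof of M-stationarity for complementarity constraints [14]. We also use quadratic penalization, Leray–Schauder continuation and Hopf's classification theorem. To our knowledge, the linking criterion and its converse are new.

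Section 2 contains the definitions and two lemmas. Section 3 proves the M-stationary conditions, Section 4 proves the converse, and Section 5 concludes.

## 2. PRELIMINARIES

We write $co$, $cl$ and $cone$ for the convex hull, the closure and the generated convex cone, and $\mathscr S^\circ$ for the polar cone of a set $\mathscr S$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\alpha_+=\max\{\alpha,0\}$. The tangent cone at $\bar x\in\Pi$ is

$$T(\Pi,\bar x)=\{d:\ \exists\,\tau_p\to0^+,\ d_p\to d,\ \bar x+\tau_pd_p\in\Pi\}.$$

The point $\bar x$ is a *local weak efficient solution* if no feasible $x$ near $\bar x$ satisfies $f_j(x)<f_j(\bar x)$ for all $j\in J$.

Let $T(\bar x)=\{t:g_t(\bar x)=0\}$. Let $I_G$, $I_H$ and $I_{GH}$ be the sets of indices at which, respectively, only $G_i$, only $H_i$, or both vanish at $\bar x$. We number the indices so that $I_{GH}=\{1,\dots,b\}$ and assume $b\ge1$. This can always be arranged by adding the constraint $0\cdot0=0$.

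**Definition 2.1.** A nonempty compact convex set $\partial^*\varphi(\bar x)\subset\mathbb R^n$ is a *convexificator* of $\varphi$ at $\bar x$ if, as $u\to0$,

$$\min_{v\in\partial^*\varphi(\bar x)}\langle v,u\rangle-o(\|u\|)\ \le\ \varphi(\bar x+u)-\varphi(\bar x)\ \le\ \max_{v\in\partial^*\varphi(\bar x)}\langle v,u\rangle+o(\|u\|).\tag{2.1}$$

It is an *upper convexificator* if the second inequality holds.

This is a uniform form of the semi-regular convexificators of [15], and it is more demanding than the original notion of [16]. It includes the gradient of a function that is Fréchet differentiable at $\bar x$. It also includes the Clarke subdifferential $\partial_C$ and the Michel–Penot subdifferential of a locally Lipschitz function. Our standing assumption is the following.

**(A)** The functions $f_j$ and $g_t$, $t\in T(\bar x)$, have upper convexificators at $\bar x$. The functions $h_k,G_i,H_i$ are continuous near $\bar x$ and have convexificators at $\bar x$. One such set is fixed for each function.

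Let $S=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. A *sector* is an element $\gamma\in S^b$. For $\gamma\in S^b$ and $\Gamma\subset S^b$, put

$$[\gamma]=\mathbb R_+\gamma_1\times\dots\times\mathbb R_+\gamma_b\subset\mathbb R^{2b},\qquad[\Gamma]=\bigcup_{\gamma\in\Gamma}[\gamma].$$

Thus $[S^b]$ is the set of $y$ with $y_{2i-1}y_{2i}=0$ for all $i$. A partition $(B_1,B_2)$ of $I_{GH}$ determines the *branch*

$$\mathscr B(B_1,B_2)=\{\gamma:\ \gamma_i=\pm e_2\ (i\in B_1),\ \ \gamma_i=\pm e_1\ (i\in B_2)\}.$$

It describes the surrogate problem with $G_i=0$ for $i\in I_G\cup B_1$ and $H_i=0$ for $i\in I_H\cup B_2$.

**Definition 2.2.** Let $\emptyset\ne\Delta\subset S^b$. The point $\bar x$ is *$M_\Delta$-stationary* if

$$
\begin{aligned}
0\in{}&\sum_{j\in J}\lambda_j\partial^*f_j(\bar x)+\sum_{t\in T(\bar x)}\lambda_t^g\partial^*g_t(\bar x)+\sum_{k\in K}\lambda^h_k\partial^*h_k(\bar x)\\
&+\sum_{i\in I_G\cup I_{GH}}\lambda_i^G\partial^*G_i(\bar x)+\sum_{i\in I_H\cup I_{GH}}\lambda_i^H\partial^*H_i(\bar x)
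\end{aligned}\tag{2.2}
$$

for some multipliers such that $\lambda_j\ge0$, $\sum_j\lambda_j=1$, the $\lambda_t^g$ are nonnegative with finitely many nonzero, and

$$(\lambda_1^G,\lambda_1^H,\dots,\lambda_b^G,\lambda_b^H)\in[\Delta].$$

For $\Delta=S^b$ this is M-stationarity, and for every $\Delta$ it implies M-stationarity.

**Definition 2.3.** Two nonempty families $\Gamma,\Delta\subset S^b$ are *linked* if there are an integer $N\ge2$ and a function $w:S^b\times S^b\to\mathbb Z/N\mathbb Z$, called a *certificate*, with the following properties.

- **(L1)** If $w(\gamma,\mu)\ne0$, then $\gamma\in\Gamma$, $\mu\in\Delta$ and $\gamma_i\ne-\mu_i$ for all $i$.
- **(L2)** The sum of $w$ over any one of its $2b$ arguments $\gamma_i,\mu_i$, with the others fixed, is zero.
- **(L3)** If $\gamma'$ denotes $\gamma$ with $e_1$ and $e_2$ exchanged, then
$$\deg w:=\sum_{\gamma\in\{e_1,e_2\}^b}(-1)^{\#\{i\,:\,\gamma_i=e_2\}}\,w(\gamma,\gamma')\ne0.$$

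Linked families remain linked when they are enlarged. The relation is symmetric, since exchanging $\gamma$ and $\mu$ multiplies $\deg w$ by $(-1)^b$.

**Lemma 2.1.**

(i) *The branches $\mathscr B(B_1,B_2)$ and $\mathscr B(B_2,B_1)$ are linked.*

(ii) *For $b=2$, the family*
$$\Gamma_0=S^2\setminus\{(e_1,e_1),\ (-e_1,e_2),\ (\pm e_2,-e_1),\ (\pm e_2,-e_2)\},$$
*which contains no branch, is linked with $S^2$.*

(iii) *For every $b$, there is a family linked with $S^b$ that contains at most a fraction $(3/4)^{\lfloor b/2\rfloor}$ of the sectors of each branch.*

*Proof.* We take $N=2$. For (i), the indicator function of $\mathscr B(B_1,B_2)\times\mathscr B(B_2,B_1)$ is a certificate.

For (ii), define functions on $S\times S$ as follows. Let $R$ be the indicator of $\{\pm e_1\}\times\{\pm e_2\}$. For signs $\epsilon,\delta$, let $R_{\epsilon\delta}$ be the indicator of $\{\epsilon e_1,\delta e_2\}^2$. These functions vanish at antipodal pairs and satisfy (L2). Moreover, $\deg R=1$ and $\deg R_{\epsilon\delta}=0$. Writing $(u\otimes u')(\gamma,\mu)=u(\gamma_1,\mu_1)u'(\gamma_2,\mu_2)$, set

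$$w=R\otimes(R+R_{++}+R_{+-})+(R_{-+}+R_{--})\otimes R_{++}.$$

Then (L2) holds, and $\deg w=1$ because the degree is multiplicative. It remains to check that $w$ vanishes on the six excluded sectors.

- If $\gamma_1=e_1$, the second term vanishes, and the first vanishes for $\gamma_2=e_1$.
- If $\gamma_1=-e_1$, then $R_{-+}+R_{--}$ agrees with $R$. Hence $w=R\otimes(R+R_{+-})$, which vanishes for $\gamma_2=e_2$.
- If $\gamma_1=\pm e_2$, the first term vanishes, and the second vanishes for $\gamma_2\in\{-e_1,-e_2\}$.

For (iii), tensor products of certificates modulo 2 are certificates. Take the product of $\lfloor b/2\rfloor$ copies of $\Gamma_0$, with one further factor $\{\pm e_1\}$ if $b$ is odd. □

We shall use Hopf's theorem in the following form.

**Theorem 2.1** ([17, Chapter 8, Section 1]). *Let $r\ge1$. A continuous map from a finite simplicial complex of dimension at most $r$ to the $r$-sphere is null-homotopic if it induces the zero map on $H^r(\,\cdot\,;\mathbb Z)$.*

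The next lemma gives the meaning of linking. Consider the closed cone

$$Z=\{(y,\nu)\in[\Gamma]\times[\Delta]:\ y_j\nu_j\ge0\ \text{ for }j=1,\dots,2b\}.$$

On $Z$ we have $\|y+\nu\|_1=\|y\|_1+\|\nu\|_1$.

**Lemma 2.2.**

(i) *Let $\Gamma,\Delta$ be linked, and let $F:Z\times\mathbb R^n\to\mathbb R^{2b}\times\mathbb R^n$ be continuous. Suppose that the solutions of*
$$(y+\nu,\,d)=sF(y,\nu,d)$$
*are bounded uniformly in $s\in[0,1]$. Then there is a solution with $s=1$.*

(ii) *If $\Gamma,\Delta$ are not linked, there is a continuous map $\psi:Z\to\mathbb R^{2b}$ such that $\|\psi\|_1\ge1$ everywhere and $\psi(y,\nu)=y+\nu$ whenever $\|y+\nu\|_1\ge1$.*

*Proof.* Let $Z_1$ and $\Sigma$ be the $\ell_1$ unit spheres of $Z$ and $\mathbb R^{2b}$. Both are simplicial complexes of dimension at most $r=2b-1$, whose vertices are signed coordinate vectors. The map $P(y,\nu)=y+\nu$ is simplicial from $Z_1$ to $\Sigma$.

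The $r$-simplices of $Z_1$ correspond to the pairs $(\gamma,\mu)$ allowed by (L1). Orient them by the vertex order $\gamma_1,\mu_1,\dots,\gamma_b,\mu_b$. A function $w$ satisfying (L1) is then an $r$-chain. A face of codimension one omits one of the $2b$ vertices, and its coefficient in $\partial w$ is, up to sign, the corresponding sum in (L2). Thus (L2) says that $w$ is a cycle.

The simplices mapped onto the positive facet of $\Sigma$ are the $(\gamma,\gamma')$ with $\gamma\in\{e_1,e_2\}^b$, and their orientation signs are those in (L3). Hence $\deg w$ is the coefficient of this facet in $P_\#w$.

(i) A certificate shows that $P$ is nonzero on $H_r(\,\cdot\,;\mathbb Z/N\mathbb Z)$. The $\ell_1$ unit sphere of $Z\times\mathbb R^n$ is the $n$-fold suspension of $Z_1$. On this sphere, $\widehat P(y,\nu,d)=(y+\nu,d)$ is the $n$-fold suspension of $P$, so it is also nonzero on homology. By homogeneity, the restriction of $\widehat P$ to the sphere of any radius $\rho>0$ is not null-homotopic in $\mathbb R^{2b+n}\setminus\{0\}$.

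For large $\rho$, the maps $\widehat P-sF$ form a homotopy without zeros on this sphere. If $\widehat P-F$ had no zero in $Z\times\mathbb R^n$, shrinking the sphere radially would give a null-homotopy. This is a contradiction.

(ii) The indicator cochain of the positive facet generates $H^r(\Sigma;\mathbb Z)$. Suppose that its pullback is nonzero in the finitely generated abelian group $H^r(Z_1;\mathbb Z)$. Then some homomorphism from this group to some $\mathbb Z/N\mathbb Z$ is nonzero on it. Every $r$-cochain of $Z_1$ is a cocycle, so this homomorphism is a map on $r$-cochains that vanishes on coboundaries. In other words, it is an $r$-cycle $w$ with coefficients in $\mathbb Z/N\mathbb Z$. Its value on the pullback is $\deg w\neq0$, so $w$ is a certificate, contrary to the hypothesis.

By Theorem 2.1, $P$ is therefore null-homotopic. It extends to a continuous map $\psi$ from the $\ell_1$ unit ball of $Z$ to $\Sigma$. Outside this ball, put $\psi(y,\nu)=y+\nu$. □

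The proof also shows that $\Gamma,\Delta$ fail to be linked exactly when an explicit integer cochain is a coboundary. Linking is thus decided by a finite integer linear system that depends only on $\Gamma$ and $\Delta$.

## 3. M-STATIONARY CONDITIONS FOR WEAK EFFICIENT SOLUTIONS

Collect the functions $h_k$ $(k\in K)$, $G_i$ $(i\in I_G)$ and $H_i$ $(i\in I_H)$ into a map $E$, and put $\Phi=(G_1,H_1,\dots,G_b,H_b)$. Both maps vanish at $\bar x$. Let $\mathcal A$ and $\mathcal Q$ be the compact convex sets of matrices whose rows lie in the convexificators of the corresponding components of $E$ and $\Phi$. Define

$$C=co\bigcup_{j\in J}\partial^*f_j(\bar x),\qquad \ell=\max_{c\in C}\|c\|,\qquad V=\{0\}\cup\bigcup_{t\in T(\bar x)}\partial^*g_t(\bar x),$$

$$D_\Delta=cone(V)+\{A^\top\eta+Q^\top\nu:\ A\in\mathcal A,\ Q\in\mathcal Q,\ \eta\text{ arbitrary},\ \nu\in[\Delta]\}.$$

Since convexificators are convex, $\bar x$ is $M_\Delta$-stationary if and only if $0\in C+D_\Delta$.

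The linearized cone $\Lambda_\Gamma$ consists of all $d\in V^\circ$ for which there are $\tau_p\to0^+$ and $d_p\to d$ such that

$$\frac{E(\bar x+\tau_pd_p)}{\tau_p}\to0,\qquad \operatorname{dist}\Big(\frac{\Phi(\bar x+\tau_pd_p)}{\tau_p},[\Gamma]\Big)\to0.\tag{3.1}$$

Suppose that $E$ and $\Phi$ are differentiable at $\bar x$, or Lipschitz and directionally differentiable. Then (3.1) simply says that $E'(\bar x;d)=0$ and $\Phi'(\bar x;d)\in[\Gamma]$. Our constraint qualification is

$$\mathrm{ACQ}(\Gamma):\qquad\Lambda_\Gamma\subseteq T(\Pi,\bar x).$$

Because $\Lambda_\Gamma=\bigcup_{\gamma\in\Gamma}\Lambda_{\{\gamma\}}$, it can be checked one sector at a time.

**Theorem 3.1.** *Let $\bar x$ be a local weak efficient solution of (1.1) satisfying (A), and let $\Gamma,\Delta\subset S^b$ be linked. Then*

$$\operatorname{dist}(0,C+D_\Delta)\le\ell\,\theta,\quad\text{where}\quad\theta=\sup\{\operatorname{dist}(d,T(\Pi,\bar x)):\ d\in\Lambda_\Gamma,\ \|d\|\le1\}.\tag{3.2}$$

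*In particular, if $\mathrm{ACQ}(\Gamma)$ holds and $D_\Delta$ is closed, then $\bar x$ is $M_\Delta$-stationary, and hence M-stationary.*

*Proof.* Put $\sigma(d)=\max_{c\in C}\langle c,d\rangle$. We claim that

$$\sigma(d)\ge0\qquad\text{for all }d\in T(\Pi,\bar x).\tag{3.3}$$

Indeed, suppose that $\sigma(d)<0$ and $\bar x+\tau_pd_p\in\Pi$ with $\tau_p\to0^+$ and $d_p\to d$. Then, for all $j$ and all large $p$,

$$f_j(\bar x+\tau_pd_p)-f_j(\bar x)\le\tau_p\sigma(d_p)+o(\tau_p)<0.$$

This contradicts local weak efficiency.

*Step 1: continuous selections.* Let $\mathbb B$ be the closed ball of radius $\ell+1$ about the origin, and fix an integer $p\ge1$. By (A) and (2.1), we can choose $\tau_p\in(0,1/p)$ with two properties. First, $E$ and $\Phi$ are continuous on $\bar x+\tau_p\mathbb B$. Second, for each $d\in\mathbb B$ some $(c,A,Q)\in C\times\mathcal A\times\mathcal Q$ satisfies

$$\sigma(d)-\langle c,d\rangle<\frac1p,\qquad\Big\|\frac{E(\bar x+\tau_pd)}{\tau_p}-Ad\Big\|<\frac1p,\qquad\Big\|\frac{\Phi(\bar x+\tau_pd)}{\tau_p}-Qd\Big\|<\frac1p.\tag{3.4}$$

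A triple that satisfies (3.4) at one point also satisfies it at nearby points of $\mathbb B$. For fixed $d$, the admissible triples form a convex set. A partition of unity therefore gives continuous maps $c(\cdot),A(\cdot),Q(\cdot)$ from $\mathbb B$ to $C,\mathcal A,\mathcal Q$ that satisfy (3.4) throughout $\mathbb B$. Extend them to $\mathbb R^n$ by composing with the projection onto $\mathbb B$.

*Step 2: a penalized primal–dual system.* Let $v_1,v_2,\dots$ be a sequence in $V$, independent of $p$, that is dense in $V$. For $s\in[0,1]$, consider the following system in $(y,\nu,d)\in Z\times\mathbb R^n$:

$$
\begin{aligned}
y+\nu&=sQ(d)d,\\
d&=-s\,c(d)-sp\Big(\sum_{i=1}^p\langle v_i,d\rangle_+v_i+A(d)^\top A(d)d+Q(d)^\top\nu\Big).
\end{aligned}\tag{3.5}
$$

Take the inner product of the second equation with $d$. The first equation and the definition of $Z$ give $s\langle\nu,Q(d)d\rangle=\langle\nu,y+\nu\rangle\ge\|\nu\|^2$. Hence

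$$\|d\|^2+sp\sum_{i=1}^p\langle v_i,d\rangle_+^2+sp\|A(d)d\|^2+p\|\nu\|^2\ \le\ -s\langle c(d),d\rangle\ \le\ \ell\|d\|.\tag{3.6}$$

Thus $\|d\|\le\ell$. Since $\mathcal Q$ is compact, $\|y\|_1+\|\nu\|_1=s\|Q(d)d\|_1$ is bounded too.

By Lemma 2.2(i), system (3.5) has a solution $(y_p,\nu_p,d_p)$ with $s=1$. Write $A_p$ and $Q_p$ for the selected matrices at $d_p$. From (3.4)–(3.6), we obtain

$$-d_p\in C+D_\Delta,\qquad\|d_p\|^2+\sigma(d_p)\le\frac1p,\tag{3.7}$$

$$\sum_{i=1}^p\langle v_i,d_p\rangle_+^2+\|A_pd_p\|^2+\|\nu_p\|^2\le\frac{\ell^2}p.\tag{3.8}$$

*Step 3: passage to the limit.* Along a subsequence, $d_p\to d$. By (3.8), $\langle v_i,d\rangle\le0$ for every $i$, so $d\in V^\circ$. Moreover, $A_pd_p\to0$ and $Q_pd_p-y_p=\nu_p\to0$, where $y_p\in[\Gamma]$. Together with (3.4), this gives (3.1). Hence $d\in\Lambda_\Gamma$.

The function $\sigma$ is $\ell$-Lipschitz, and both $\Lambda_\Gamma$ and $T(\Pi,\bar x)$ are cones. Therefore (3.7) and (3.3) yield

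$$\|d\|^2\le-\sigma(d)\le\ell\operatorname{dist}(d,T(\Pi,\bar x))\le\ell\,\theta\,\|d\|.$$

Since $\operatorname{dist}(0,C+D_\Delta)\le\|d\|$ by (3.7), this proves (3.2).

Under $\mathrm{ACQ}(\Gamma)$ we have $\theta=0$. If $D_\Delta$ is closed, then so is $C+D_\Delta$, because $C$ is compact. Thus $0\in C+D_\Delta$. □

**Remark 3.1.** The hypothesis of [10, Theorem 3.1] has two parts. Let $\mathscr E$ be the union of the Clarke subdifferentials of all equality constraints of one branch, and form $V$ with Clarke subdifferentials. The first part requires $V^\circ\cap\mathscr E^\perp$ to lie in the tangent cone of that branch. The second requires $D=cone(V)+\operatorname{span}\mathscr E$ to be closed. We read that theorem with active inequalities and with $\sum_j\lambda_j=1$, as in its proof.

(a) Suppose that $h_k,G_i,H_i$ are $C^1$, and take $\Gamma=\mathscr B(B_1,B_2)$ and $\Delta=\mathscr B(B_2,B_1)$. Then $\Lambda_\Gamma=V^\circ\cap\mathscr E^\perp$ and $D_\Delta=D$. So the result follows from Theorem 3.1 and Lemma 2.1(i).

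(b) For general Lipschitz data, the hypothesis of [10] gives $0\in C+D$. This also follows from Theorem 3.1, applied to the branch with each equality written as two inequalities. However, it does not give (2.2), because the span of a subdifferential can be larger than the union of its multiples.

For example, minimize $x_1-x_2$ on $\mathbb R^2$ subject only to $GH=0$, where

$$G(x)=H(x)=\max\{0,x_1,x_2\}+\|x\|^2.$$

Then $\Pi=\{0\}$ and $\mathscr E=co\{0,e_1,e_2\}$. Thus $\mathscr E^\perp=\{0\}$ and $D=\mathbb R^2$, so the hypothesis holds. Yet $(-1,1)$ is not a multiple of an element of $\mathscr E$, and the origin is not M-stationary. Linearizing by (3.1) removes this defect.

**Remark 3.2.** (a) If $T(\bar x)$ is finite and the convexificators of the constraints are polytopes, then $D_\Delta$ is a finite union of polyhedral cones and hence closed. In general, closedness cannot be omitted. The problem of minimizing $x_1$ subject to $\|x\|+x_2\le0$ in $\mathbb R^2$ satisfies the Abadie condition at the origin but has no multiplier there for the Clarke subdifferential.

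(b) For a single differentiable objective, with $C=\{\nabla f(\bar x)\}$, inequality (3.3) extends to $cl\,co\,T(\Pi,\bar x)$. In that case $\mathrm{ACQ}(\Gamma)$ can be relaxed to the Guignard-type inclusion $\Lambda_\Gamma\subseteq cl\,co\,T(\Pi,\bar x)$.

The first example shows the gain in the hypothesis.

**Example 3.1.** In $\mathbb R^4$, with $\bar x=0$ and gradients as convexificators, consider the constraints

$$x\ge0,\qquad3\|x\|^2-(x_1+x_2+x_3+x_4)^2\le0,$$

$$G_1=x_1-x_2,\quad H_1=x_3+x_4,\quad G_2=x_1-x_3,\quad H_2=x_2-x_4.$$

Write $\mathbf e_j$ for the unit vectors. The linearized cones of the four branches are

$$\mathbb R_+\mathbf e_1,\qquad\mathbb R_+\mathbf e_2,\qquad\{(r,r,r,s):r,s\ge0\},\qquad\{(r,r,s,r):r,s\ge0\}.$$

The quadratic constraint is violated on the first two rays away from the origin. On the other two cones it reads $2s(s-3r)\le0$. Hence

$$T(\Pi,0)=\Pi=\{(r,r,r,s),\ (r,r,s,r):\ 0\le s\le3r\}.$$

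The vectors $\Phi(\mathbf e_1)$ and $\Phi(\mathbf e_2)$ lie outside $[\Gamma_0]$. Also,

$$\Phi(r,r,r,s)=(0,r+s,0,r-s),\qquad\Phi(r,r,s,r)=(0,r+s,r-s,0),$$

and these vectors lie in $[\Gamma_0]$ exactly when $s\le r$. Thus $\mathrm{ACQ}(\Gamma_0)$ holds. By Theorem 3.1 and Lemma 2.1(ii), the origin is M-stationary for any locally Lipschitz objectives for which it is locally weakly efficient.

On the other hand, $\Pi$ lies in the closed convex cone $\{\sqrt3\|x\|\le\sum_jx_j\}$, which contains no $\mathbf e_j$. Every linearized branch cone contains some $\mathbf e_j$. So the Abadie and Guignard conditions fail on every branch, and the tailored Guignard condition $T(\Pi,0)^\circ=\Lambda_{S^2}^\circ$ fails too.

Finally, $\xi=(1,1,-5,1)$ is a regular normal to $\Pi$ at $(r,r,r,3r)$ for every $r>0$, and hence a limiting normal at the origin. The cone $D_{S^2}$ is the union of the polars of the four linearized cones. It does not contain $\xi$, which has positive inner product with $\mathbf e_1$, $\mathbf e_2$, $\mathbf e_4$ and $(1,1,0,1)$. Metric subregularity and AM-regularity each imply that all limiting normals lie in $D_{S^2}$ (see [6] and [7, Theorem 3.16]). Consequently both fail.

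The second example shows the gain in the conclusion.

**Example 3.2.** In $\mathbb R^5$, with $\bar x=0$, Clarke subdifferentials and no other constraints, let

$$f=(-x_1-x_4,\ x_2-x_5,\ x_4-x_3,\ x_5-x_3),$$

$$G_1=\max\{x_1,x_2\},\quad H_1=x_3,\quad G_2=x_4,\quad H_2=x_5.$$

Inclusion (2.2) is equivalent to $\lambda_1\lambda_2=0$ together with

$$(\lambda_1^G,\lambda_1^H,\lambda_2^G,\lambda_2^H)=(\lambda_1-\lambda_2,\ \lambda_3+\lambda_4,\ \lambda_1-\lambda_3,\ \lambda_2-\lambda_4).$$

The conditions $\lambda_i^G\lambda_i^H=0$ then force $\lambda$ to be a coordinate vector. So there are exactly four M-multipliers:

$$(1,0,1,0),\quad(-1,0,0,1),\quad(0,1,-1,0),\quad(0,1,0,-1).$$

There is one for each branch, so the origin is a KKT point of all four surrogate problems. However, none of them lies in $[\Gamma_0]$.

The data are Lipschitz and positively homogeneous, so $\Lambda_{S^2}=\Pi=T(\Pi,0)$. The cone $D_{\Gamma_0}$ is closed, and $S^2$ is linked with $\Gamma_0$ by symmetry. Theorem 3.1 therefore shows that the origin is not locally weakly efficient. Indeed, all four objectives decrease along the feasible ray through $(0,-1,2,1,0)$.

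## 4. NECESSITY OF THE LINKING CONDITION

We now show that Theorem 3.1 cannot be extended to any other pair of families.

**Theorem 4.1.** *Suppose that the nonempty families $\Gamma,\Delta\subset S^b$ are not linked. Then there is a problem (1.1) with one linear objective, finitely many Lipschitz constraints and polyhedral convexificators satisfying (A), whose global minimizer $\bar x=0$ has the following properties:*

- *$I_{GH}=\{1,\dots,b\}$, $\mathrm{ACQ}(\Gamma)$ holds and $D_\Delta$ is closed;*
- *$\bar x$ is not $M_\Delta$-stationary.*

*Proof.* Regard each $\mu\in\Delta$ as a vector $(\mu^1,\dots,\mu^{2b})\in\{0,\pm1\}^{2b}$. Then $\nu\in[\mu]$ means that every nonzero $\nu_j$ has the sign $\mu^j$. The variables of the problem are $(x,z)\in\mathbb R^\Delta\times\mathbb R^{2b}$. Put $s(x)=\sum_\mu x_\mu$ and $\kappa=|\Delta|$.

*Step 1: the switching functions.* For $j=1,\dots,2b$, let

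$$\mathscr K_j=\{a\in[-1,1]^\Delta:\ \mu^ja_\mu\le0\text{ for all }\mu\in\Delta\}.$$

Let $\Phi_j(x,z)$ be the point of the interval $\{\langle a,x\rangle:a\in\mathscr K_j\}$ nearest to $z_j$. This function is continuous, piecewise linear and positively homogeneous. By construction, $\mathscr K_j\times\{0\}$ is a convexificator of $\Phi_j$ at the origin. For $x\ge0$, the interval equals $[-\alpha_j^-(x),\alpha_j^+(x)]$, where

$$\alpha_j^+(x)=\sum_{\mu:\ \mu^j\ne1}x_\mu,\qquad\alpha_j^-(x)=\sum_{\mu:\ \mu^j\ne-1}x_\mu.$$

*Step 2: a map into $Z$.* On the closed set

$$W=\{(x,z):\ x\ge0,\ s(x)=1,\ \Phi(x,z)\in[\Gamma]\},$$

define continuous maps $\nu$ and $y$ by

$$\nu_j=\begin{cases}(1-\kappa\alpha_j^+(x))_+\,z_j,&z_j\ge0,\\(1-\kappa\alpha_j^-(x))_+\,z_j,&z_j\le0,\end{cases}\qquad y=z-\nu.$$

Clearly $y_j\nu_j\ge0$. Each $y_j$ has the same sign, positive, negative or zero, as $\Phi_j(x,z)$. Hence $y\in[\Gamma]$.

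Choose $\mu$ with $x_\mu\ge1/\kappa$. If $\nu_j>0$, then $\alpha_j^+(x)<1/\kappa$, which forces $\mu^j=1$. Likewise $\nu_j<0$ forces $\mu^j=-1$. Thus $\nu\in[\mu]$, and so $(y,\nu)\in Z$.

*Step 3: the equality constraints.* Take $\psi$ from Lemma 2.2(ii), and put $\phi_0=z-\psi(y,\nu)$ on $W$. This map is continuous and vanishes for $\|z\|_1\ge1$, so it has compact support. Tietze's theorem, a cutoff and mollification give a smooth compactly supported map $\phi:\mathbb R^\Delta\times\mathbb R^{2b}\to\mathbb R^{2b}$ with $\|\phi-\phi_0\|_1<1$ on $W$. Since $\|\psi\|_1\ge1$,

$$\phi(x,z)\ne z\qquad\text{for all }(x,z)\in W.\tag{4.1}$$

Define

$$h(x,z)=\begin{cases}z-s(x)\,\phi\big(x/s(x),\,z/s(x)\big),&s(x)>0,\\z,&s(x)\le0.\end{cases}$$

The map $h$ is positively homogeneous. It is smooth away from the origin because $\phi$ has compact support. Hence it is Lipschitz. If $\beta$ bounds all components of $\phi$ in absolute value, the segment $\{(\alpha\mathbf 1,\mathbf e_j):|\alpha|\le\beta\}$ is a convexificator of $h_j$ at the origin, where $\mathbf 1=(1,\dots,1)$.

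*Step 4: the problem.* Consider

$$
\begin{cases}
\min&-s(x),\\
\text{s.t.}&-x_\mu\le0\ \ (\mu\in\Delta),\qquad\sqrt{1+\|x\|^2+\|z\|^2}-1\le0,\\
&h(x,z)=0,\\
&\Phi_{2i-1}(x,z)\Phi_{2i}(x,z)=0\ \ (i=1,\dots,b).
\end{cases}
$$

Use gradients for the objective and the inequalities. The last inequality has zero gradient at the origin and forces $\Pi=\{0\}$. So the origin is the global minimizer, and $D_\Delta$ is closed by Remark 3.2(a).

By continuity and homogeneity,

$$\Lambda_\Gamma=\{(x,z):\ x\ge0,\ h(x,z)=0,\ \Phi(x,z)\in[\Gamma]\}.$$

An element with $s(x)>0$ could be scaled to a point of $W$, contradicting (4.1). If $s(x)=0$, then $x=0$ and $z=h(0,z)=0$. Hence $\Lambda_\Gamma=\{0\}$, and $\mathrm{ACQ}(\Gamma)$ holds.

Suppose that (2.2) holds with switching multiplier $\bar\nu\in[\mu]$ for some $\mu\in\Delta$. Its $z$-components give $\lambda^h=0$. Its $x_\mu$-component then reads

$$0=-1-\lambda^g_\mu+\sum_{j=1}^{2b}\bar\nu_j\,a^j_\mu\qquad\text{with }a^j\in\mathscr K_j.$$

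Here $\lambda^g_\mu\ge0$, and $\bar\nu_ja^j_\mu\le0$ by the definition of $\mathscr K_j$. The right-hand side is thus at most $-1$, a contradiction. □

Theorems 3.1 and 4.1 together give the announced characterization.

**Corollary 4.1.** *For nonempty $\Gamma,\Delta\subset S^b$, the following statements are equivalent.*

(i) *The families $\Gamma$ and $\Delta$ are linked.*

(ii) *For every problem (1.1), every local weak efficient solution $\bar x$ with $I_{GH}=\{1,\dots,b\}$ and every choice of convexificators satisfying (A), $\mathrm{ACQ}(\Gamma)$ and the closedness of $D_\Delta$ imply that $\bar x$ is $M_\Delta$-stationary.*

Taking $\Delta=S^b$ identifies all families on which the Abadie condition guarantees M-stationarity in this sense. Taking $\Gamma=S^b$ identifies all families $\Delta$ for which the full Abadie condition guarantees $M_\Delta$-stationarity.

**Remark 4.1.** The convexificators in Theorem 4.1 need not be Clarke subdifferentials. We do not claim that linking is necessary if only Clarke subdifferentials are admitted in (ii).

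It does become necessary for them if surrogate functions are allowed in (3.1). The proof of Theorem 3.1 remains valid when $E$ and $\Phi$ in (3.1) are replaced by any continuous maps that vanish at $\bar x$ and admit the same convexificators. Now replace each $h_j$ and $\Phi_j$ in Theorem 4.1 by the support function of its convexificator. The feasible set remains $\{0\}$, the convexificators become Clarke subdifferentials, and the original functions serve as surrogates.

## 5. CONCLUSION

Under assumption (A) and closedness of the multiplier cone, linking describes exactly which sector-wise Abadie conditions yield which sign patterns of M-multipliers. This replaces the single branch of [10] by a larger class of constraint qualifications, strengthens the conclusion, and extends the rule to convexificators in the sense of Definition 2.1. We have not determined the smallest fraction of each branch that a family linked with $S^b$ can occupy. The exact criterion for Clarke subdifferentials without surrogate functions is also left open.
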